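\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\dff}{d_{\mathrm{ff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{Geometric Capacity of Full Self-Attention:\\ Tight Bounds Without Frozen Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
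\maketitle

\begin{abstract}
Su and Liu proved that a zero-temperature transformer with $L$ blocks, $H$ heads and model dimension $d$ has maximal region count $\Theta(N^{\min\{H,d-1\}L})$, provided that one query varies and all $N$ keys and values are frozen. We remove this conditioning. When all $N$ tokens vary and supply the queries, keys and values, the maximal number of affine pieces is $\exp\bigl(\min\{H,d-1\}LN\log N+O(N\log\log N)\bigr)$, with or without a causal mask. For $H\ge d-1$ the same formula counts connected linear regions. For bidirectional attention with $H\le d-5$, connected regions can have a strictly larger exponent, and the excess is at most $d$ at every depth. The bounds hold for any number of varying tokens. With one token they give the theorem of Su and Liu without its noncollapse and feed-forward width assumptions. The main tool is a sparse algebraic certificate for multi-head routing, which lowers the exponent $2d$ given by Warren's theorem to the optimal $d-1$.
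\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{transformer} \cite{vaswani} computes its queries, keys and values from one input sequence. At zero temperature every head selects the positions of highest score, and the network becomes a piecewise affine map. For feed-forward networks, the number of pieces of such a map is a standard measure of capacity \cite{montufar14,serra,mrz}.

Su and Liu \cite{suliu} determined this capacity for \emph{conditioned} transformers, in which a single query moves against fixed keys and values. The routing cells of a layer then form the normal fan of a Minkowski sum, and the maximal number of regions is $\Theta(N^{\min\{H,d-1\}L})$. They point out that their partition does not describe the space of whole sequences, where the routing conditions are coupled and quadratic. This paper asks: \textbf{\textit{How many affine pieces and linear regions does a transformer have when its keys and values move with the input?}}

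Four obstacles separate this question from the conditioned one.
\begin{itemize}
\item \textbf{Moving Newton Polytopes:} The fan seen by one token depends on all the others, so the counts for single tokens cannot be multiplied to give an upper bound.
\item \textbf{The Cost of Pairwise Comparisons:} Warren's theorem, applied to all score differences, gives $O(N^{2d})$ routings per token and block. This exponent is more than twice the conditioned one.
\item \textbf{Disconnected Cells:} The inputs with a given routing need not form a connected set, so counting routings does not count regions.
\item \textbf{Self-Supplied Keys:} A lower bound cannot store its keys in the parameters. They must be tokens, which every block also transforms.
\end{itemize}

Write $\rho=\min\{H,d-1\}$. Our contributions are the following.
\begin{itemize}
\item \textbf{Sparse Routing Certificates:} The inputs of an attention layer are covered by $N^{(d-1+o(1))N}$ sets of constant routing. Apart from conditions on a few auxiliary variables, each set needs only nearly linearly many polynomial conditions (Section~\ref{sec:structure}).
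\item \textbf{Tight Bounds for Full Self-Attention:} The maximal number of affine pieces is $N^{(\rho L+o(1))N}$ for all $H$. So is the maximal number of connected regions for $H\ge d-1$. One attention-only network with weights in $\{0,\pm1\}$ attains this growth at all lengths. For $H<d$ and bidirectional attention, we determine the number of pieces up to a constant factor per token (Section~\ref{sec:count}).
\item \textbf{An Excess of Connected Regions:} With few heads, moving keys create more regions than the conditioned formula predicts. For deep bidirectional networks with $H\le d/2$ and $d\ge10$, the exponent per token is $HL+\Theta(d)$ (Section~\ref{sec:excess}).
\end{itemize}

\section{Related Work}

\subsection{Region Counts and Capacity of Transformers}
The closest work is \cite{suliu}, whose main theorem is the one-token case of ours. Our lower bounds use its parabolic keys and its assignment of one head to each coordinate. Su, Ma, Zhou and Liu \cite{sumazhouliu} count the regions cut out by ratios of softmax weights, for one head and again with fixed keys. Gu, Yang and Zhou \cite{gu} let the whole sequence vary. They obtain lower bounds exponential in depth by simulating maxout networks, with a model dimension that grows with the sequence length.

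Yang, Srebro and Li \cite{yang} determine the VC dimension of hard-attention transformers almost exactly. Their upper bound applies Warren's theorem to all pairwise score differences in parameter space. Their lower bound reads one digit per layer by a nearest-key lookup, and we use this device as well. None of these works gives matching region bounds on the space of sequences.

\subsection{Polyhedral and Algebraic Counting}
Weibel \cite{weibel} and Mont\'ufar, Ren and Zhang \cite{mrz} bound the vertices of a Minkowski sum through its small subsums. Karavelas and Tzanaki \cite{kt} and Adiprasito and Sanyal \cite{as} bound its faces through the Cayley polytope. Lemma~\ref{lem:overlay} combines these two ideas to count flags. Our use of random samples and canonical triangulations follows Haussler and Welzl \cite{hw} and Clarkson \cite{clarkson}. Lemma~\ref{lem:components} is a variant of the perturbation arguments of \cite{warren,pr}.

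For many graph classes defined by polynomial signs, Sauermann \cite{sauermann} showed that the exponent in Warren's bound is attained. For attention routing it is not. The new step here is to encode all the roles of a token, as query and as key in every head, by a single cone.

\section{Preliminaries and Tropical Formulation}
We fix $d\ge2$, $H,L\ge1$, a feed-forward width $\dff\ge0$, and head dimensions $d_k\ge2$ and $d_v\ge1$. The letters $c,C$ denote positive constants that depend only on $d,H,L,\dff$ and may change from line to line. We write $[n]=\{1,\dots,n\}$. Appendix~\ref{app:notation} collects the notation.

\subsection{Affine Pieces and Linear Regions}
\begin{definition}[Pieces and Regions]
An \emph{affine piece} of a map $\Phi$ between Euclidean spaces is an affine map that agrees with $\Phi$ on a nonempty open set. A \emph{linear region} is a maximal connected nonempty open set on which $\Phi$ is affine. Their numbers are $\cA(\Phi)$ and $\cN(\Phi)$.
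\end{definition}
The regions are the connected components of the set of points near which $\Phi$ is affine, and $\cA\le\cN$. Both counts are in common use \cite{stargalla}. The one used in \cite{suliu} is $\cN$.

\subsection{The Tropical Formulation of Full Self-Attention}
To treat both models together, we allow $T\ge1$ \emph{live} tokens and $M\ge0$ \emph{frozen} positions, with $N=T+M\ge2$. Every live token $i$ sees all frozen positions. It also sees all live tokens (\emph{bidirectional} mask), those with $j\le i$ (\emph{causal}), or those with $j<i$ (\emph{strictly causal}, for which we require $M\ge1$).

\begin{definition}[Zero-Temperature Block]
Head $h$ has a score matrix $A_h=W_Q^{(h)}(W_K^{(h)})^\top\in\R^{d\times d}$ of rank at most $d_k$, and a combined value and output matrix $V_h\in\R^{d\times d}$ of rank at most $d_v$. A frozen position $j$ has a fixed key $a_{h,j}$ in the column space of $W_Q^{(h)}$, and a fixed value $v_{h,j}$ in the range of the head's output projection. On input $Y=(y_1,\dots,y_T)\in(\R^d)^T$, a live position $j$ has $a_{h,j}=A_hy_j$ and $v_{h,j}=V_hy_j$.

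The \emph{winner set} $J_{i,h}$ consists of the positions visible to $i$ that maximize the score $\ip{y_i}{a_{h,j}}$. The family of all winner sets is the \emph{routing} of $Y$. The block outputs
\[
u_i+W_2\ReLU(W_1u_i+b_1)+b_2,\qquad\text{where}\quad
u_i=y_i+\sum_{h=1}^H\frac1{|J_{i,h}|}\sum_{j\in J_{i,h}}v_{h,j},
\]
with $\dff$ hidden units.
\end{definition}

Averaging over ties is the zero-temperature limit of softmax. A transformer $\Phi:(\R^d)^T\to(\R^d)^T$ is a composition of $L$ blocks, each with its own weights and frozen vectors. As in \cite{suliu}, there is no normalization. Additive positional encodings translate the input and change neither count. We denote the maxima over all parameters by $\cA_{\max}$ and $\cN_{\max}$.

\emph{Full self-attention} is the case $T=N$. The \emph{conditioned model} of \cite{suliu} is the case $T=1$ with the strictly causal mask. Throughout,
\[
\rho=\min\{H,d-1\},\qquad \Lambda=\min\{2T,\log_2(2N)\}\ge2 .
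\]

\subsection{Algebraic and Polyhedral Tools}
Signs take values in $\{-,0,+\}$. Besides elementary polytope theory, we use the following results.
\begin{itemize}
\item[(F1)] Any $s\ge D$ polynomials of degree at most $\Delta$ in $D\ge1$ real variables have at most $(8e\Delta s/D)^D$ sign vectors \cite{warren,pr}.
\item[(F2)] The common zero set in $\R^D$ of polynomials of degree at most $\Delta$ has at most $(2\Delta)^D$ connected components \cite{milnor}.
\item[(F3)] A first-order formula over the reals is equivalent to a Boolean combination of finitely many polynomial sign conditions on its free variables. The set it defines has finitely many connected components \cite{bpr}.
\item[(F4)] A simplicial $(D-1)$-sphere with $v$ vertices has $O_D(v^{\lfloor D/2\rfloor})$ faces \cite{stanley}.
\item[(F5)] A set system of VC dimension at most $D$ on $s$ points has at most $(s+1)^D$ members \cite{sauer}.
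\end{itemize}

\section{The Geometric Structure of Full Self-Attention}
\label{sec:structure}
With frozen keys, one fan describes the routing of a layer. With live keys, we replace the fan by a family of short sign conditions. They involve auxiliary variables $t\in\R^{TH}$, which stand for the maximal scores, and a small number of auxiliary vectors $Z$.

\begin{theorem}[Sparse Routing Certificates]
\label{thm:cert}
For every block and mask there are an integer $0\le n\le CT/\log_2(2N)$, a list $\cG$ of at most $N^C$ polynomials in $Z\in(\R^d)^n$, and a collection of at most
\[
\bigl(\Lambda^CN^{d-1}\bigr)^T
\]
\emph{certificates} with the following properties.
\begin{enumerate}
\item[(a)] A certificate prescribes the signs of $\cG$ and of its own list $\cF$ of at most $T\Lambda^C$ polynomials in $(Y,t,Z)$. All degrees are at most $C$.
\item[(b)] Every $Y\in(\R^d)^T$ extends to a solution $(Y,t,Z)$ of some certificate.
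\item[(c)] All solutions of one certificate have the same routing.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

\begin{remark}[Origin of the Exponent $d-1$]
For each role of a token, we sample a few of the constraints that other tokens impose on it. The samples define tropical polynomials in the token. The Minkowski sum of their Newton polytopes has a normal fan that is covered by about $N^{d-1}$ simplicial cones, and we record one cone per token. Later samples are drawn from the cones of earlier tokens. As a result, the recorded cones settle all but $T\Lambda^C$ score comparisons.
\end{remark}

\section{Expressive Power Without Conditioning}

\subsection{Counting Pieces and Regions}
\label{sec:count}
The number of certificates controls the number of routings. Their sparsity controls the number of connected components. Together they give an upper bound that needs no genericity assumption.

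\begin{theorem}[Upper Bounds]
\label{thm:upper}
For every mask and all $T,N$:
\begin{enumerate}
\item[(i)] $\cA_{\max}^{1/T}\le\cN_{\max}^{1/T}\le\Lambda^CN^{(d-1)L}$.
\item[(ii)] $\cA_{\max}^{1/T}\le CN^{HL}$ and $\cN_{\max}^{1/T}\le CN^{HL+d}$. In the conditioned model, $\cN_{\max}\le CN^{HL}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Constructive Lower Bounds]
\label{thm:lower}
For all $T,N$:
\begin{enumerate}
\item[(i)] For every mask and every $\dff\ge0$, we have $\cA_{\max}^{1/T}\ge c(N/\Lambda)^{\rho L}$. The network is attention-only, and its matrices have entries in $\{0,\pm1\}$ and do not depend on $N$ or $T$. If $M\ge T$, the factor $\Lambda$ can be omitted.
\item[(ii)] For the bidirectional mask and $\dff\ge2\rho$, we have $\cA_{\max}^{1/T}\ge cN^{\rho L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
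\end{proof}

\begin{remark}[Mechanism of the Constructions]
In (i), a small part of the sequence forms a dictionary that every block leaves unchanged. The other tokens read one digit from it per head and block. In (ii), almost every token is a dictionary entry for one head of one block and a reader for all the others. This removes the logarithmic loss.
\end{remark}

The two theorems give the main result.

\begin{corollary}[Asymptotic Tightness]
\label{cor:main}
For every mask and all $T,N$,
\[
\log\cA_{\max}=\min\{H,d-1\}\,LT\log N+O(T\log\Lambda),
\]
and the same formula holds for $\cN_{\max}$ when $H\ge d-1$. In particular:
\begin{enumerate}
\item[(i)] Full self-attention, bidirectional or causal, has $\log\cA_{\max}=\rho LN\log N+O(N\log\log N)$.
\item[(ii)] For the bidirectional mask, $H<d$ and $\dff\ge2H$, we have $\cA_{\max}^{1/T}=\Theta(N^{HL})$, uniformly in $T$.
\item[(iii)] In the conditioned model, both counts are $\Theta(N^{\rho L})$ for every $\dff\ge0$.
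\end{enumerate}
\end{corollary}

Part (iii) is the theorem of \cite{suliu}, without the assumptions of cellwise noncollapse and $\dff\ge2\rho$.

\subsection{Additional Regions Created by Moving Keys}
\label{sec:excess}
The formula for $\cN_{\max}$ does not extend to all $H$. If every key of a rank-two head is selected by some query, the keys form a convex polygon. Their cyclic order cannot change inside a region, yet the affine piece does not record it.

\begin{theorem}[Excess of Connected Regions]
\label{thm:excess}
Consider bidirectional full self-attention with $H<d$ and $\dff\ge2H$. Then
\[
cN^{HL+\kappa}\le\cN_{\max}^{1/N}\le CN^{HL+d},\qquad
\kappa=\min\Bigl\{HL,\Bigl\lfloor\frac{d-H-1}4\Bigr\rfloor\Bigr\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:excess}.
\end{proof}

\begin{example}[A Standard Configuration]
Let $d=512$, $H=8$, $L=12$ and $\dff=2048$, with bidirectional full self-attention and $N\to\infty$. Then $\cA_{\max}^{1/N}=\Theta(N^{96})$, while $\cN_{\max}^{1/N}$ lies between $cN^{192}$ and $CN^{608}$.
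\end{example}

\section{Conclusion}
The exponent $\min\{H,d-1\}L$ governs the number of affine pieces per token when all keys and values depend on the input. It also governs connected regions when $H\ge d-1$, but can underestimate them when there are few heads. Two questions remain open. The first is the exact exponent for connected regions when $H\le d-2$. The second is whether the polylogarithmic factor per token can be removed in all cases of Corollary~\ref{cor:main}. Normalization layers are outside the model studied here.

\appendices

\section{Summary of Notations}
\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T,\ M,\ N$ & Numbers of live, frozen and all positions\\
$d,\ H,\ L,\ \dff$ & Model dimension, heads, depth and feed-forward width\\
$\rho,\ \Lambda$ & $\min\{H,d-1\}$ and $\min\{2T,\log_2(2N)\}$\\
$\cA,\ \cN$ & Numbers of affine pieces and of linear regions\\
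$X,\ Y$ & Inputs of the network and of one block\\
$t,\ Z$ & Auxiliary variables of a certificate\\
$\cG,\ \cF$ & Common and individual polynomial lists of the certificates\\
$e_1,\dots,e_d$ & Standard basis of $\R^d$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:cert}}
\label{app:cert}

We need a discrete way to refer to cones. Fix an indexed list of \emph{reference vectors} in $\R^d$. A \emph{ray name} consists of $d-1$ ordered pairs of indices. If the corresponding vectors are $(b_k,b_k')$, the name denotes the vector $u$ defined by
\[
\ip uy=\det(b_1-b_1',\dots,b_{d-1}-b_{d-1}',y).
\]
A \emph{cone name} consists of $d$ ray names and denotes $\cone(u_1,\dots,u_d)$. The \emph{basic signs} are the signs of all $\ip u{b-b'}$ and all $\det(u_1,\dots,u_d)$, for named vectors $u,u_k$ and reference vectors $b,b'$.

\begin{lemma}[Simplicial Cover of a Common Refinement]
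\label{lem:overlay}
Let $B_1,\dots,B_m$ be nonempty lists of at most $r$ reference vectors each, one of them being $(0,e_1,\dots,e_d)$. Then $\R^d$ is covered by at most $C(mr)^{d-1}$ named cones with linearly independent generators, such that for each cone and each $g$, one member of $B_g$ maximizes $\ip y\cdot$ over $B_g$ for all $y$ in the cone. We call that member the \emph{leader}.

The names and the indices of the leaders depend only on the index sets of the lists and on the basic signs formed from these indices.
\end{lemma}

\begin{proof}
Put $P_g=\conv B_g$ and $P=\sum_gP_g$. The polytope $P$ is full-dimensional. A facet of $P$ is a sum of faces of the $P_g$, so its direction space is spanned by $d-1$ differences of members of the lists. After swapping one pair if necessary, this gives a name for an outer normal of the facet.

\emph{The cover.} For each nonempty proper face $F$, let $u(F)$ be the outer normal with the least name among the normals of the facets containing $F$. Here we use only names formed from the given lists. We claim that the normal cone of a $k$-face $F$ is covered by the cones $\cone(u(F_k),\dots,u(F_{d-1}))$, taken over chains $F=F_k\subset\dots\subset F_{d-1}$ with $\dim F_j=j$.

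This is clear for facets. Otherwise, take $y$ in the normal cone and subtract the largest multiple of $u(F)$ that keeps it there. That multiple exists because the cone is pointed. The result lies on the relative boundary, hence in the normal cone of a $(k+1)$-face containing $F$. The claim follows by downward induction.

Thus the flags $F_0\subset\dots\subset F_{d-1}$ give finitely many closed cones that cover $\R^d$. The cones with dependent generators can be discarded, since the union of the others is closed and dense. The cone of a flag lies in the normal cone of the vertex $F_0$. Writing $F_0=\sum_gb_g$ with $b_g\in B_g$ gives the leaders.

\emph{Dependence on signs.} Identify a face with the set of index tuples in $B_1\times\dots\times B_m$ whose sums lie in it. The basic signs determine the tuples that maximize each named vector. The maximal proper sets among these are the facets, and their intersections are the other faces. The signs also detect dependent generators. Hence they determine all the choices above, if we always take the least admissible indices.

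\emph{The number of flags.} For a polytope $Q\subset\R^d$ and an ordered orthonormal basis $(w_1,\dots,w_d)$, put $Q^{(0)}=Q$, and let $Q^{(k)}$ be the face of $Q^{(k-1)}$ that maximizes $w_k$. Then $\dim Q^{(k)}\le d-k$. Call the basis a \emph{frame} of $Q$ if
\[
Q^{(1)}\supsetneq Q^{(2)}\supsetneq\dots\supsetneq Q^{(d)} .
\]
In that case $Q^{(k)}$ has direction space $\operatorname{span}(w_{k+1},\dots,w_d)$ for $k\ge1$. The chain therefore determines the frame up to $2^d$ choices of signs.

Every flag of $P$ comes from a frame, obtained by taking successive outer unit normals. Since $P^{(k)}=\sum_gP_g^{(k)}$, each of the $d-1$ strict inclusions is strict for some summand. Hence every frame of $P$ is a frame of a subsum with $s\le d-1$ summands. There are at most $m^{d-1}$ such subsums.

Up to scaling, such a subsum, say $P_1+\dots+P_s$, is an affine section of the Cayley polytope $\conv\bigcup_{g\le s}(P_g\times\{e_g\})\subset\R^d\times\R^s$. This polytope has dimension $D\le2d-2$ and at most $dr$ vertices. Sending a face of the section to the smallest face containing it is injective and preserves inclusion. It therefore suffices to show that the Cayley polytope has $O(r^{d-1})$ chains of faces. Each chain of proper faces is part of a flag, so it suffices to count flags, and we may assume $D\ge2$.

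Triangulate the boundary without new vertices. Given a flag $(F_k)$, choose successively simplices $\tau_0\subset\tau_1\subset\cdots$ with $\tau_k\subseteq F_k$ and $\dim\tau_k=k$. They determine the flag. By (F4), the number of such sequences is $O(r^{\lfloor D/2\rfloor})=O(r^{d-1})$.
\end{proof}

\begin{lemma}[Sampling Constraints]
\label{lem:sample}
Consider a list of $s$ linear forms and a finite list of points in $\R^{d+1}$. Suppose that at most $E$ form--point pairs give a negative value, and let $0<p\le1$. Then there is a sublist of at most $4ps$ forms whose cone of nonnegativity $K$ has two properties:
\begin{enumerate}
\item[(i)] at most $4pE$ of the points lie outside $K$;
\item[(ii)] at every point of $K$, at most $((d+1)\ln(s+1)+2)/p$ forms of the full list are negative.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep each form independently with probability $p$. By Markov's inequality, the size bound and (i) each fail with probability at most $1/4$. The sets of forms that are negative at a common point, and nonnegative outside the set, have VC dimension at most $d+1$, because any $d+2$ forms are linearly dependent. By (F5) there are at most $(s+1)^{d+1}$ such sets. A set of size greater than $r$ avoids the sample with probability at most $e^{-pr}$. Hence (ii) fails with probability at most $e^{-2}<1/2$.
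\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
We first assume $\Lambda=\log_2(2N)$ and treat the other case at the end. Fix $Y$, and let $t_{i,h}$ be the maximal score of token $i$ in head $h$. For $j$ visible to $i$, call $t_{i,h}-\ip{y_i}{a_{h,j}}$ a \emph{slack}. All slacks are nonnegative, and they vanish exactly on the winner sets. Any $(Y',t')$ whose slacks have the same signs therefore has the same routing.

\emph{Step 1: Rectangles.} Define bilinear forms on $\R^{d+1}$ by
\[
\beta_h\bigl((y,\theta),(y',\theta')\bigr)=\theta\theta'-\ip y{A_hy'}.
\]
The slack of a live pair $(i,j)$ is the value of $\beta_h$ at the \emph{query lift} $(y_i,t_{i,h})$ and the \emph{key lift} $(y_j,1)$.

Bisect the interval $[T]$ recursively. A \emph{rectangle} $\nu$ consists of a head, a bisection of an interval into an earlier half $I$ and a later half $J$, and a choice, allowed by the mask, of the half that supplies the queries. For each head, every visible ordered pair of distinct live tokens belongs to exactly one rectangle. Each token belongs to at most $2H\lceil\log_2T\rceil\le C\Lambda$ rectangles. With $w_\nu=|I|+|J|$, this gives
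\begin{equation}
\label{eq:weight}
\sum_\nu w_\nu\le CT\Lambda .
\end{equation}
Let $\xi_{i,\nu}$ be the lift of token $i$ for its role in $\nu$. Let $\beta_\nu$ be $\beta_h$ with the argument from $I$ written first. Then $\beta_\nu(\xi_{i,\nu},\xi_{j,\nu})\ge0$ for all $i\in I$ and $j\in J$.

\emph{Step 2: One cone per token.} We process the tokens in the order $1,\dots,T$. When token $i$ is reached, each rectangle $\nu$ containing it will supply a list of homogeneous linear constraints, which define a cone $K_{i,\nu}\ni\xi_{i,\nu}$. Step 3 chooses these lists. After positive rescaling, each constraint reads
\[
\epsilon\theta-\ip zy\ge0,\qquad \epsilon\in\{-1,0,1\},\quad z\in\R^d .
\]
Whenever a constraint is created, we append its vector $z$ to $Z$. The reference vectors are the entries of $Z$, the frozen keys, and $0,e_1,\dots,e_d$.

For token $i$, form one list for each pair $(\nu,\epsilon)$, containing the vectors $z$ of the constraints of $K_{i,\nu}$ with that $\epsilon$. Add the list of frozen keys of each head and the list $(0,e_1,\dots,e_d)$, and omit empty lists. Apply Lemma~\ref{lem:overlay} to these $m\le C\Lambda$ lists, and choose a cone $\sigma_i=\cone(u_1,\dots,u_d)$ of the cover that contains $y_i$. This cone is defined by the inequalities
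\begin{equation}
\label{eq:mu}
\mu_k(y):=\det(u_1,\dots,u_d)\det(u_1,\dots,u_{k-1},y,u_{k+1},\dots,u_d)\ge0,\qquad k\in[d].
\end{equation}
Put
\[
\Pi_{i,\nu}=K_{i,\nu}\cap(\sigma_i\times\R),
\]
which contains $\xi_{i,\nu}$. Over $\sigma_i$, the constraint of a leader implies all the constraints in its list. Thus $\Pi_{i,\nu}$ has at most $d+3$ \emph{defining forms}: the $\mu_k$, and one constraint for each $\epsilon$. In particular, it is generated by at most $\gamma$ vectors, where $\gamma$ depends only on $d$. Fix such generators.

\emph{Step 3: Choice of the constraints.} Fix a rectangle $\nu$ and omit it from the notation.

For the earlier half, apply Lemma~\ref{lem:sample} to the forms $\beta(\cdot,\xi_j)$ with $j\in J$ and the points $\xi_i$ with $i\in I$, taking $E=0$ and $p=\Lambda^{-2}$. All $i\in I$ share the resulting cone as $K_i$. It has at most $4w\Lambda^{-2}$ constraints. Each of its points pairs negatively with at most $C\Lambda^3$ of the $\xi_j$. This choice depends only on $Y$.

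All of $I$ is processed before any token of $J$. At that time, take the at most $\gamma w$ forms $\beta(g,\cdot)$, listing one for each $i\in I$ and each generator $g$ of $\Pi_i$. Since $g\in K_i$, at most $E=Cw\Lambda^3$ of their values at the points $\xi_j$, $j\in J$, are negative. Apply Lemma~\ref{lem:sample} with $p=\Lambda^{-5}$. The resulting cone $K'$ has at most $Cw\Lambda^{-5}$ constraints and omits at most $Cw\Lambda^{-2}$ of the $\xi_j$. At each of its points, at most $C\Lambda^6$ of the forms are negative.

The tokens $j\in J$ with $\xi_j\in K'$ share $K_j=K'$. Call the other tokens of $J$ \emph{exceptional}. Each of them receives the private cone $K_j=\R_{\ge0}\xi_j$, which needs at most $2d+2$ constraints.

The rectangle has created at most $Cw\Lambda^{-2}$ constraints. By \eqref{eq:weight}, the total is at most $n:=\lfloor C_0T/\Lambda\rfloor$ for a constant $C_0$. Pad $Z$ with zero vectors to length $n$.

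Call $(i,j)\in I\times J$ a \emph{conflict} if $\beta$ takes a negative value on $\Pi_i\times\Pi_j$. It is then negative on a pair of generators. A token $j\in J$ that is not exceptional has all its generators in $K'$, so it is in at most $C\Lambda^6$ conflicts. An exceptional token has $\Pi_j=\R_{\ge0}\xi_j$, so these tokens are in at most $E$ conflicts altogether. By \eqref{eq:weight}, all rectangles together have at most $CT\Lambda^7$ conflicts.

\emph{Step 4: The common list $\cG$.} Now regard $Z\in(\R^d)^n$ as a variable. There are $O(N)$ reference vectors. A \emph{named form} on $\R^{d+1}$ is either a form $\mu_k(y)$ from \eqref{eq:mu} for some cone name, or a form $\epsilon\theta-\ip by$ with $\epsilon\in\{-1,0,1\}$ and $b$ a reference vector. There are at most $N^C$ named forms, including the zero form. Their coefficients are polynomials of bounded degree in $Z$.

Given a head $h$, two lists of $d+3$ named forms, and a prescription of signs, consider the statement
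\begin{quote}
$(\ast)$\quad there are $\xi,\xi'\in\R^{d+1}$ such that the first list at $\xi$, the second list at $\xi'$, and $\beta_h(\xi,\xi')$ have the prescribed signs.
\end{quote}
By (F3), its truth is determined by the signs of finitely many polynomials in the coefficients of the forms and the entries of $A_h$. These polynomials depend only on $d$. Substitute all choices of heads and named forms into them, and add the polynomials that give the basic signs. The result is a list $\cG$ of at most $N^C$ polynomials of bounded degree in $Z$, which does not depend on $Y$. Its sign vector, the \emph{type} of $Z$, determines all basic signs and all statements $(\ast)$.

\emph{Step 5: The certificate.} The \emph{sketch} of $Y$ consists of three items.
\begin{itemize}
\item The layout of $Z$. For each entry, it records whether the entry is padding. If not, it records the rectangle, the value $\epsilon$, and the half or exceptional token that owns the constraint. There are at most $(CT^2)^n\le2^{CT}$ layouts.
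\item The type of $Z$. By (F1), there are at most $N^{Cn}\le2^{CT}$ types.
\item The names of $\sigma_1,\dots,\sigma_T$. Given the layout and the type, Lemma~\ref{lem:overlay} leaves at most $C(\Lambda N)^{d-1}$ choices for each name.
\end{itemize}
Hence there are at most $(\Lambda^CN^{d-1})^T$ sketches. A sketch determines the names of the defining forms of every $\Pi_{i,\nu}$ and the leaders among the frozen keys. Through $(\ast)$ it also determines the conflicts. It therefore determines the list $\cF$ of the following polynomials in $(Y,t,Z)$:
\begin{enumerate}
\item the defining forms of each $\Pi_{i,\nu}$, evaluated at $\xi_{i,\nu}$;
\item the values $\mu_k(y_i)$ for each $\sigma_i$ and, if $M\ge1$, the slack of $i$ against its frozen leader in each head;
\item the slacks of all conflicts and of all visible pairs $(i,i)$.
\end{enumerate}
The certificate of $Y$ prescribes the signs that $\cG$ and $\cF$ take at the constructed point $(Y,t,Z)$. The list $\cF$ has at most $CT\Lambda^7$ members, and the number of variables lies between $T$ and $CT$. By (F1), each sketch gives at most $\Lambda^{CT}$ certificates. This proves the bound on their number, as well as (a) and (b).

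\emph{Step 6: The certificate fixes the routing.} Let $(Y',t',Z')$ solve the certificate of $Y$. We show that every slack has the same sign there as at $(Y,t,Z)$. This is immediate for the slacks in $\cF$.

Next consider a pair $(i,j)$ of a rectangle $\nu$ that is not a conflict. At $Z$, let $G_i$ be the set of points at which the defining forms of $\Pi_{i,\nu}$ have the same signs as at $\xi_{i,\nu}$. Define $G_j$ in the same way. These are relatively open convex subsets of $\Pi_{i,\nu}$ and $\Pi_{j,\nu}$, so $\beta_\nu\ge0$ on $G_i\times G_j$.

A nonnegative linear form on a relatively open convex set is either positive or identically zero. Applying this in each argument shows that $\beta_\nu$ has a single sign on $G_i\times G_j$. In other words, exactly one sign of $\beta_\nu$ makes $(\ast)$ true for these two sign vectors. The same holds at $Z'$, which has the same type. The lifts of $(Y',t')$ have these sign vectors by item 1 of $\cF$, so the slack keeps its sign.

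Finally, let $a$ be a frozen key of head $h$, and let $a^*$ be the frozen leader of that head on $\sigma_i$. The generators $u_k(Z')$ are independent, by the basic signs. Write $y_i'=\sum_k\alpha_k'u_k(Z')$. The coefficient $\alpha_k'$ has the prescribed sign of $\mu_k(y_i')$. We have
\[
t_{i,h}'-\ip{y_i'}a=\bigl(t_{i,h}'-\ip{y_i'}{a^*}\bigr)+\sum_{k=1}^d\alpha_k'\ip{u_k(Z')}{a^*-a}.
\]
The first term and every factor in the sum have prescribed signs, and none is negative at $(Y,t,Z)$. So the sign of the total is prescribed. This proves (c).

\emph{The case $\Lambda=2T$.} Use no rectangles and take $n=0$. Choose $\sigma_i$ from the lists of frozen keys and $(0,e_1,\dots,e_d)$ alone. Let $\cF$ consist of item 2 and all live slacks, of which there are at most $HT^2\le HT\Lambda$. The count in Step 5 and the argument for frozen keys in Step 6 apply unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
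\label{app:upper}

The list $\cG$ is long but involves few variables. The next lemma shows that such a list creates few components.

\begin{lemma}[Components of a Two-Part Sign Condition]
\label{lem:components}
Let $\cF$ and $\cG$ be lists of polynomials of degree at most $\Delta\ge1$ in $D\ge1$ variables. Suppose that $|\cF|\le s$ with $s\ge D$, and that $\cG$ involves only $D'$ of the variables. A set $W$ defined by prescribing the signs of $\cF$ and $\cG$ has at most $(2e\Delta s/D)^D(|\cG|+1)^{D'}$ connected components.
\end{lemma}

\begin{proof}
Write the conditions as equations and strict inequalities $g>0$. Choose a point in each of the finitely many components of $W$. For each inequality choose $\varepsilon_g>0$ smaller than the values of $g$ at these points. We may take the $\varepsilon_g$ algebraically independent over the field generated by all the coefficients. Replacing each $g>0$ by $g\ge\varepsilon_g$ gives a closed set $W'\subseteq W$ that meets every component of $W$.

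For a component $\Gamma$, choose $x\in\Gamma\cap W'$ so that $S=\{g:g(x)=\varepsilon_g\}$ is maximal under inclusion. Let $V_S$ be the algebraic set given by the original equations and by $g=\varepsilon_g$ for $g\in S$. Let $\Xi$ be the component of $V_S$ containing $x$.

The set $\Xi\cap\Gamma\cap W'$ is closed in $\Xi$. It is also open in $\Xi$: at each of its points the remaining inequalities $g\ge\varepsilon_g$ are strict by maximality, and $\Gamma$ is open in $W$. Thus $\Xi\subseteq\Gamma$, and the pair $(S,\Xi)$ determines $\Gamma$.

The numbers $g(x)$ with $g\in S$ are algebraically independent. Comparing transcendence degrees gives $|S\cap\cF|\le D$ and $|S\cap\cG|\le D'$. So there are at most $(es/D)^D(|\cG|+1)^{D'}$ choices of $S$. By (F2), each allows at most $(2\Delta)^D$ choices of $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The \emph{pattern} of an input $X$ consists of the routings of all blocks and the signs of all ReLU preactivations. A pattern determines affine maps $F_0=\mathrm{id},F_1,\dots,F_L$ for the successive states, and affine expressions for the preactivations. By induction over the blocks, the inputs with this pattern are exactly those at which these expressions satisfy the pattern's comparisons. We call this set the \emph{cell} of the pattern. It suffices to compare every score with that of one winner. A cell is thus defined by at most $CTN$ sign conditions of degree at most two.

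If all the equations among these conditions are polynomial identities, the cell is open. Otherwise it lies in a proper algebraic set. The open cells therefore have dense union, and $\Phi$ is affine on each. It follows that $\cA(\Phi)$ is at most the number of nonempty open cells. Every linear region meets, and hence contains, a component of an open cell. So $\cN(\Phi)$ is at most the total number of components of open cells.

\emph{Proof of (i).} Choose a certificate from Theorem~\ref{thm:cert} for each block, and a sign for each preactivation. There are at most
\[
\bigl(\Lambda^CN^{d-1}\bigr)^{LT}\,3^{\dff LT}
\]
choices, and each determines a pattern and its maps $F_\ell$. For one choice, let $W$ be the set of all $(X,t^1,Z^1,\dots,t^L,Z^L)$ such that $(F_{\ell-1}(X),t^\ell,Z^\ell)$ solves the $\ell$-th certificate for every $\ell$, and the affine preactivations have the chosen signs.

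By property (c) and induction over the blocks, the projection of $W$ to $X$ lies in the cell of that pattern. By property (b), the projections of all the sets $W$ cover the input space. The projection of a component of $W$ is connected, so it lies in one component of one cell. Hence the total number of components of cells is at most the total number of components of the sets $W$.

Apply Lemma~\ref{lem:components} to $W$. The number of variables satisfies $T\le D\le CT$, and affine substitution keeps the degrees bounded. The individual lists and the preactivations contribute at most $T\Lambda^C$ polynomials. The common lists contribute at most $LN^C$ polynomials in $D'\le CT/\log_2(2N)$ variables. So $W$ has at most $\Lambda^{CT}2^{CT}$ components. Multiplying by the number of choices proves (i).

\emph{Proof of (ii).} Consider the patterns with nonempty open cells that share their first $\ell-1$ blocks. For all of them, the scores of block $\ell$ are the same polynomials in $X$. Since ties are identities, a winner set consists exactly of the visible positions whose polynomial equals that of any one winner. There are thus at most $N$ possibilities for each winner set, and at most $N^{HT}3^{\dff T}$ for block $\ell$. This gives at most $(CN^{HL})^T$ nonempty open cells, which bounds $\cA$.

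By Lemma~\ref{lem:components} with $\cG$ empty, $D=dT$ and $s=CTN$, each cell has at most $(CN)^{dT}$ components. This bounds $\cN$. In the conditioned model all the conditions are affine, so each cell is convex and has one component.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Since $\cA_{\max}\ge1$, we may assume that $N$ is large and adjust $c$. All weights and frozen vectors not specified below are zero.

\begin{proof}[Proof of (i)]
In every block, and for $h\in[\rho]$, set
\[
A_h=-(e_he_h^\top+e_de_d^\top),\qquad V_h=e_he_h^\top .
\]
Let $R\ge1$ be an integer, let $\delta=1/(4R)$, and put
\[
\mathcal D=\{0\}\cup\{\alpha\delta^\ell:\alpha\in[R],\ \ell\in[L]\}\subset[0,1/4].
\]
We use three kinds of tokens:
\begin{itemize}
\item a \emph{sink}, equal to $-2e_d$;
\item an \emph{entry} $p(e_1+\dots+e_\rho)+(1-p^2/2)e_d$ for each $p\in\mathcal D$;
\item \emph{readers} $-\sum_{h\le\rho}s_he_h-e_d$, where $s_h=\sum_{\ell=1}^L\alpha_{h,\ell}\delta^\ell\in[0,1/3]$ and each reader has its own digits $\alpha_{h,\ell}\in[R]$.
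\end{itemize}
If $M\ge T$, take $R=\lfloor(M-1)/L\rfloor$. Freeze each entry $x$, with keys $A_hx$ and values $V_hx$, omit the sink, and make all live tokens readers. If $M<T$, take $R=\lfloor T/(L\log_2T)\rfloor$. The live sequence is then the sink, followed by the entries, followed by $T-LR-2$ readers. In both cases the unused frozen positions have score and value zero.

We claim that at the input of block $\ell$, the sink and the entries are unchanged, and each reader has $s_h=\sum_{k\ge\ell}\alpha_{h,k}\delta^k$. Assume this for $\ell$ and consider head $h\le\rho$.

A reader gives negative scores to the sink and to all readers. It gives entry $p$ the positive score
\[
s_hp+1-\frac{p^2}2=1+\frac{s_h^2}2-\frac{(s_h-p)^2}2 ,
\]
so it selects the $p$ nearest to $s_h$. We have $0\le s_h-\alpha_{h,\ell}\delta^\ell\le\delta^\ell/3$, and every larger member of $\mathcal D$ exceeds $\alpha_{h,\ell}\delta^\ell$ by at least $\delta^\ell$. The unique winner is thus $p=\alpha_{h,\ell}\delta^\ell$. Its value $pe_h$ removes the leading digit of $s_h$.

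A live entry gives the sink a score of at least $31/16$, a reader at most $13/12$, and every other position at most $0$. It selects the sink, whose value is zero.

Under the bidirectional mask, the sink gives entry $p$ the score $2-p^2$ and every other position at most $0$. It selects the entry $p=0$, whose value is zero. Under the two causal masks it selects the zero frozen positions if there are any, and otherwise itself. It again receives the value zero. This proves the claim.

In the heads $h\le\rho$, all these selections have strict margins, except for ties between zero frozen positions, which persist under perturbation. The other heads output zero. So $\Phi$ is affine near each constructed input. Restrict this affine piece to the slice on which the sink and the entries have their stated values. There it translates each reader by that reader's vector $\sum_hs_he_h$, and this vector determines the digits. The slice is the same for all choices of digits. Distinct choices therefore give distinct pieces.

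If $M\ge T$, we obtain $R^{\rho LT}\ge(cN)^{\rho LT}$ pieces. If $M<T$, then $R^{LR+2}\le2^TT^2\le8^T$, so we obtain at least $(R/8)^{\rho LT}$ pieces. In this case $T>N/2$ and $\Lambda=\log_2(2N)$, which gives $R\ge cN/\Lambda$.
\end{proof}

\begin{proof}[Proof of (ii)]
By (i) we may assume $T>N/2$, and also $T\ge3$. Let $\mathcal S\subseteq[\rho]\times[L]$ be any set of $k\ge1$ \emph{slots}. We construct $(cT)^{kT}$ pieces, using head $h$ of block $\ell$ only when $(h,\ell)\in\mathcal S$, and using only the coordinates $1,\dots,\rho$ and $d$. Taking all slots proves (ii).

\emph{Weights.} Put $\eta=1/(10T^4)$ and $\lambda=100T^3$. For $(h,\ell)\in\mathcal S$, give head $h$ of block $\ell$ the matrices
\[
A_h=\eta e_he_h^\top+e_de_d^\top,\qquad V_h=-e_he_h^\top .
\]
If $u$ denotes coordinate $h$ after attention, let the feed-forward layer add
\[
(\lambda-1)\ReLU(u-1)+\ReLU(1-u)-1
\]
to that coordinate. This uses two hidden units and turns $u$ into $\lambda\ReLU(u-1)$.

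\emph{Tables.} A \emph{table} gives each token $i$ a level $m_i$ and a digit $\alpha_{i,g}\le m_i$ for each slot $g$, according to the following rules. Token $1$ has level and all digits $0$. Token $2$ has level and all digits $1$. List $\{2,3,\dots\}\times\mathcal S$ in a fixed order with nondecreasing first coordinate, and assign the first $T-2$ pairs bijectively to the tokens $3,\dots,T$. The token that receives $(m,g)$ has level $m$ and \emph{own slot} $g$. Its digit is $m$ in slot $g$, and an arbitrary element of $[m-1]$ in each other slot.

All levels are at most $T-1$. The $r$-th pair has $m-1\ge r/k$, so the number of tables is at least
\begin{equation}
\label{eq:tables}
(T-2)!\prod_{r=1}^{T-2}(r/k)^{k-1}\ge(cT)^{kT}.
\end{equation}
For $i\ge2$, let $\pi_g(i)$ be the unique token whose level and $g$-digit both equal $\alpha_{i,g}-1$. It exists because all levels below the highest are complete. Put $\pi_g(1)=1$. Then $\pi_g$ is the parent map of a tree with root $1$, in which token $i$ has depth $\alpha_{i,g}$.

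\emph{The input of a table.} Coordinate $d$ of token $i$ is $\theta_i=1-\eta\phi_i$, where $\phi_i=(m_i+1)^2/2$. No block changes it. For each $h\le\rho$, define columns $w^{h,\ell}\in\R^T$ backwards from $w^{h,L+1}=(0,1,\dots,1)$. If $g=(h,\ell)$ is not a slot, put $w^{h,\ell}=w^{h,\ell+1}$. If it is, put
\begin{equation}
\label{eq:back}
w_1^{h,\ell}=0,\qquad w_i^{h,\ell}=w_{\pi_g(i)}^{h,\ell}+1+\frac{w_i^{h,\ell+1}}\lambda\quad(i\ge2).
\end{equation}
Summing along the path to the root shows, by backward induction, that $1\le w_i^{h,\ell}\le T$ for $i\ge2$, and that for every slot $g=(h,\ell)$,
\begin{equation}
\label{eq:digit}
0\le w_i^{h,\ell}-\alpha_{i,g}\le\frac{T^2}\lambda=\frac1{100T}.
\end{equation}
Coordinate $h$ of the input is the column $w^{h,1}$. The remaining coordinates are zero.

\emph{Routing.} Suppose that coordinate $h$ equals $w=w^{h,\ell}$ at the input of block $\ell$, where $g=(h,\ell)$ is a slot. Write $\alpha_i=\alpha_{i,g}$. Live scores are positive, so the zero frozen positions lose. The score of $i$ on $j$ is
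\[
\eta w_iw_j+\theta_i\theta_j=\theta_i+\eta\,(w_iw_j-\theta_i\phi_j).
\]
By \eqref{eq:digit} and $\eta\phi_i\phi_j\le1/40$, the bracket differs from $\psi_j=\alpha_i\alpha_j-\phi_j$ by at most $1/50+1/40<1/4$. Moreover,
\[
\psi_j=\frac{\alpha_i^2}2-\alpha_i-\frac{(\alpha_j+1-\alpha_i)^2}2-\frac{(m_j+1)^2-(\alpha_j+1)^2}2 .
\]
The last two fractions are nonnegative multiples of $1/2$. For $i\ge2$, they both vanish exactly when $j=\pi_g(i)$. For $i=1$ we have $\psi_j=-\phi_j$, which is maximal only at $j=1$. In both cases the margin in $\psi$ is at least $1/2$, so $\pi_g(i)$ is the unique winner.

After attention, coordinate $h$ is $0$ for token $1$, and is $1+w_i^{h,\ell+1}/\lambda>1$ for $i\ge2$. The block therefore outputs $w^{h,\ell+1}$. By induction this holds in every block. All margins are strict and no preactivation in use vanishes, so $\Phi$ is affine near the input.

\emph{Counting pieces.} In this affine piece, slot $g=(h,\ell)$ acts on column $h$ by
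\begin{equation}
\label{eq:forward}
w_1\mapsto0,\qquad w_i\mapsto\lambda\bigl(w_i-w_{\pi_g(i)}-1\bigr)\quad(i\ge2).
\end{equation}
This is a bijection of $\{w:w_1=0\}$, with inverse \eqref{eq:back}. So the piece determines $w^{h,1}$, as the unique preimage of $(0,1,\dots,1)$ in that subspace.

Suppose that we also know the own slot of every token $i\ge3$. For a slot $g=(h,\ell)$, the column $w^{h,\ell}$ determines the $g$-digits by \eqref{eq:digit}. These digits and the own slots determine $\pi_g$, and \eqref{eq:forward} then gives $w^{h,\ell+1}$. In this way we recover the whole table. Each piece therefore arises from at most $k^T$ tables, and \eqref{eq:tables} gives $(cT)^{kT}$ pieces.
\end{proof}

\section{Proof of Theorem~\ref{thm:excess}}
\label{app:excess}

\begin{lemma}[Cyclic Orders of Keys]
\label{lem:cyclic}
For $N\ge3$, one bidirectional residual head on $(\R^4)^N$, with $d_k=2$ and $d_v=1$, can have at least $N!\,(N-1)!$ linear regions.
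\end{lemma}

\begin{proof}
Write the tokens as $(q_i,k_i)\in\R^2\times\R^2$. Use the score $\ip{q_i}{k_j}$ and the matrix $V=e_1e_1^\top$. Near an input without ties, the head applies $I+P_\pi$ to the column of first coordinates, where $P_\pi$ is the $0$--$1$ matrix of the winner map $\pi:[N]\to[N]$. The affine piece thus determines $\pi$.

Choose a permutation $\pi$ and a cyclic order of $[N]$. Place distinct keys counterclockwise on the unit circle in that order, and put $q_i=k_{\pi(i)}$. This input has unique winners given by $\pi$. Let $\omega$ be its linear region.

Inputs without ties are dense, and those in $\omega$ have winner map $\pi$. Hence $\ip{q_i}{k_{\pi(i)}-k_j}\ge0$ on $\omega$ for all $j\ne\pi(i)$. This function is an indefinite quadratic form, so it has no local minimum. It is therefore strictly positive on the open set $\omega$.

Since $\pi$ is onto, the keys are $N$ distinct vertices of a convex polygon throughout $\omega$. Their counterclockwise cyclic order is locally constant, and hence constant on $\omega$. The $N!\,(N-1)!$ choices thus lie in distinct regions.
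\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
The upper bound is Theorem~\ref{thm:upper}(ii). For the lower bound, choose $\kappa$ of the $HL$ pairs $(h,\ell)$. Give each of them four private coordinates from $\{H+1,\dots,d-1\}$, on which it acts as in Lemma~\ref{lem:cyclic}. Use the other $HL-\kappa$ pairs as the slots in the proof of Theorem~\ref{thm:lower}(ii). That construction acts on the coordinates $1,\dots,H$ and $d$, and has at least $(cN)^{(HL-\kappa)N}$ regions. If there are no slots, use the identity on these coordinates.

The network is a Cartesian product of maps on disjoint groups of coordinates. It is affine near a point exactly when each factor is, so the numbers of regions multiply. For $N\ge3$,
\[
\cN_{\max}\ge(cN)^{(HL-\kappa)N}\bigl(N!\,(N-1)!\bigr)^\kappa\ge\bigl(cN^{HL+\kappa}\bigr)^N .
\]
The case $N=2$ is absorbed into $c$.
\end{proof}

\end{document}
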